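# Adaptive Stochastic Optimization on Paths: An Additive Price for Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive stochastic optimization (ASO) on paths, an agent travels among $n$ locations until it covers a pointwise submodular objective with integer values up to $Q$. On the way it gathers evidence about which of $m$ scenarios is true. Existing guarantees multiply the loss from route planning by a measure of uncertainty. We show that the two can be added. When the agent can observe the value of the objective and recognize its completion, we obtain a randomized polynomial-time $O(\log^2Q+\log m)$-approximation for every metric and every prior. Neither exponent can be lowered under a standard complexity assumption. Under the marginal likelihood rate bound with constant $K$, and with recognizable completion, we improve the ratio $O(\log^{2+\epsilon}n\,\log Q\,\log_KQ)$ of Lim, Hsu and Lee to $O(\log n\,(\log Q+\log_KQ))$. The main tool is an orienteering algorithm that loses only a constant factor when its route is measured by the *entropy* of its marginal gains.

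## 1 Introduction

A rescue drone that inspects a valley and finds nobody has still made progress, because its readings tell it where to look next. Planning the flight involves two difficulties. The drone must choose short routes through useful locations, which is hard even when the world is known. It must also learn enough about the world to tell which locations are useful. ASO on paths models both, and an approximation algorithm has to pay for both.

Lim, Hsu and Lee [14] gave polylogarithmic guarantees for this problem under either of two conditions, the marginal likelihood rate bound (MLRB) and the marginal likelihood bound (MLB). Navidi, Kambadur and Nagarajan [15] dispensed with the conditions at the price of a dependence on $m$. With the recent orienteering algorithm of Belgi and Nutov [2], their ratio becomes $O(\log n\,(\log Q+\log m))$. In these analyses, each bit of information about the scenario costs a full orienteering factor.

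We remove this charge. The orienteering factor is large when a route collects its value in many small pieces. If those pieces are probabilities of surprising observations, then each surprise is rare and carries many bits. We prove that the two effects cancel up to a constant.

The resulting algorithm, *Entropic Adaptive Coverage* (EAC), has ratio
$$O(\log n\log Q+\log m)$$
whenever the agent can tell that its goal is met. If it can also observe the value of the objective, $\log n$ improves to $\log\min\{n,Q\}$. The first term is then the ratio known for the problem without uncertainty [2], and the second is the price of uncertainty known for the problem without travel [15]. EAC also improves the guarantees under MLRB and MLB, on both paths and sets.

## 2 Related Work

Gupta, Nagarajan and Ravi [10] studied adaptive travel under correlated scenarios. They compared their tours with the branch of an optimal policy that follows the majority observations. Recursive Adaptive Coverage (RAC) [14] extends this approach to pointwise submodular objectives, and we use the same comparison. Grammel et al. [8] treat scenario submodular cover on sets, and Tan, Ghuge and Nagarajan [18] treat paths with limited adaptivity.

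The closest adaptive result is the $O(\log^{2+\epsilon}n\,(\log Q+\log m))$-approximation of [15], which calls submodular orienteering as a black box. Our outer loop follows that work. It combines the normalized gains of Azar and Gamzu [1] with the doubling analysis used for minimum latency [3].

For submodular orienteering, Chekuri and Pál [5] obtained a logarithmic ratio in quasi-polynomial time. The polynomial-time factor $O(\log^{2+\epsilon}n)$ in [14, 15] comes from Calinescu and Zelikovsky [4]. Recent advances on orienteering and group Steiner tree [6, 11, 16] led to the deterministic polynomial-time $O(\log n)$-approximation of Belgi and Nutov [2]. They also obtain $O(\log^2Q)$ for polymatroid Steiner tree.

Our search uses the *history exchanges* of Hajiaghayi and Yun [11], as developed in [2]. Routes are stored as words, a word may be replaced by another in the same state, and the analysis follows a comparison route while paying for the changed suffixes. The exchange lemma of [2] charges all positions equally. We need a charge that depends on the gain at each position, so we give a separate construction with a full proof. Its random priorities are in the spirit of the perturbed leader method [13]. The new contributions are the entropy guarantee and its use in adaptive planning.

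## 3 Preliminaries

We use the model of [14]. Let $d$ be a metric on a set $X$ of $n\ge2$ locations, and let $r\in X$ be the start. A *scenario* $\phi:X\to O$ assigns an observation to each location. The input lists $m$ scenarios with positive rational probabilities $p(\phi)$. The true scenario is drawn from $p$, and a visit to $x$ reveals $\phi(x)$.

A *history* $\psi$ is a set of location–observation pairs, and $\operatorname{dom}\psi$ is its set of locations. We write $\phi\sim\psi$ if $\phi$ agrees with these pairs, and $p(\psi)$ for the total probability of such scenarios. All histories considered have $p(\psi)>0$.

The objective $f(S,\phi)\in\{0,\dots,Q\}$ is given by a value oracle. For each scenario it is monotone and submodular in $S\subseteq X$. A history $\psi$ *covers* $\phi\sim\psi$ if $f(\operatorname{dom}\psi,\phi)=f(X,\phi)$. It is *closed* if it covers every consistent scenario, and *open* otherwise.

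A *route* is a sequence $\tau=(x_1,\dots,x_\ell)$ of locations. Its length is $\sum_i d(x_{i-1},x_i)$, where $x_0=r$. A set function applied to a route is applied to its set of locations. A *policy* $\pi$ is a decision tree, and it is feasible if it stops only at closed histories. Let $C(\pi,\phi)$ be the length of its route in scenario $\phi$.

**Problem 1.** *Find a feasible policy minimizing $C(\pi)=\sum_\phi p(\phi)C(\pi,\phi)$.*

We write $\pi^*$ for an optimal policy, which we may assume visits no location twice. In ASO *on sets*, each $x$ has a positive cost and the agent pays for the items it selects.

Logarithms without a base are binary. Inside $O(\cdot)$ they are taken to be at least one.

## 4 Classes of Functions

Put $\hat f(\psi)=\min_{\phi\sim\psi}f(\operatorname{dom}\psi,\phi)$. We need the two conditions of [14] only at open histories.

* **MLRB** with constant $K>1$: if $\psi\subseteq\psi'$ are open and $p(\psi')\le p(\psi)/2$, then $Q-\hat f(\psi')\le (Q-\hat f(\psi))/K$.
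* **MLB** with constant $G\ge1$: if $\psi$ is open and $\phi\sim\psi$, then $f(X,\phi)-\hat f(\psi)\le G\,p(\psi)$.

Two further properties describe what the agent knows about its progress.

* The instance is **self-certifying** [7] if a history that covers one consistent scenario covers all of them.
* The objective has **minimal dependency** [14] if $f(\operatorname{dom}\psi,\phi)$ is the same for all $\phi\sim\psi$.

**Example.** In the models of [8, 18], the value is a function of the history and reaches $Q$ in every scenario, so both properties hold. Version space reduction also has both.

Our main theorems assume self-certification. Some such assumption is necessary.

**Proposition 1.** *Without self-certification, Problem 1 contains group Steiner tree with $m$ groups, up to a factor two, and ASO on sets contains set cover. This holds even when $Q=G=1$ and MLRB holds for every $K$.*

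The same qualification applies to the MLRB results of [14]. Read without it, their Theorem 3 would give a constant ratio for set cover. The analysis there applies a guarantee for integer-valued functions to an average over scenarios, so in full generality the resulting factor $\log Q$ must be read as $\log(mQ)$. After this change of parameter, a construction of Guillory and Bilmes [9] makes every instance self-certifying.

**Proposition 2.** *Every instance has the same feasible policies as a self-certifying instance with minimal dependency and values at most $mQ$.*

To state our bounds, define
$$s=\begin{cases}\min\{n,Q\}&\text{if $f$ has minimal dependency,}\\ \min\{n,mQ\}&\text{otherwise.}\end{cases}$$

## 5 Algorithm

EAC works in rounds. In each round it builds a submodular function that rewards both coverage and surprise, finds a route of high entropy for that function, and travels the route.

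### 5.1 The adaptive policy

Let $\psi$ be the current open history, $V=\operatorname{dom}\psi$, and $q=p(\cdot\mid\psi)$. At each location fix a most likely observation under $q$. A scenario *deviates* at $x$ if it has any other observation there. Given a parameter $\theta\in(0,1]$, define for $\phi\sim\psi$
$$R_\phi=\min\{f(X,\phi)-f(V,\phi),\ \theta\,(Q-f(V,\phi))\},$$
$$\gamma_\phi(S)=\min\Big\{1,\frac{f(V\cup S,\phi)-f(V,\phi)}{R_\phi}\Big\}.$$
Self-certification gives $R_\phi>0$. The function for the round is
$$g(S)=\sum_{\phi\sim\psi}q(\phi)\min\{1,\ \gamma_\phi(S)+\mathbf 1[\phi\text{ deviates somewhere in }S]\}.\tag{1}$$
Sums and truncations preserve monotone submodularity. Hence $g$ is monotone and submodular, with $g(\emptyset)=0$ and $g\le1$.

Let $h(\delta)=\delta\ln(e/\delta)$ and $h(0)=0$. The *entropy* of a route is
$$\operatorname{Ent}(\tau)=\sum_i h(\delta_i),\qquad \delta_i=g(\{x_1,\dots,x_i\})-g(\{x_1,\dots,x_{i-1}\}).$$
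The following is our main technical result.

**Proposition 3 (entropic orienteering).** *Let $g:2^X\to[0,1]$ be monotone and submodular with $g(\emptyset)=0$. Let $B>0$ and $1\le b\le n$. The randomized procedure* SEARCH$(g,B,b)$ *runs in polynomial time and returns a route $\tau$ with at most $b$ locations and length at most $2B$. If some route $\tau^*$ with at most $b$ locations and length at most $B$ has $g(\tau^*)\ge1/2$, then*
$$\mathbb E\operatorname{Ent}(\tau)\ge 1/300.$$

An ordinary $O(\log n)$-approximation does not promise this. It may return value $1/\log n$ concentrated at one location, and then the entropy tends to zero.

**Algorithm 1: EAC$(T,b,\theta)$**

1. Observe $r$. Put $B_i=2^i\min_{x\ne r}d(r,x)$. Let $I$ be the least index with $B_I\ge n\max_{x,y}d(x,y)$.
2. In each phase $i=0,\dots,I-1$, perform $T$ rounds as follows.
   * Stop if the history is closed.
   * Form $g$ by (1) and compute $\tau=\text{SEARCH}(g,B_i,b)$.
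   * Travel all of $\tau$, record the observations, and return to $r$.
3. In phase $I$, if the history is still open, visit all remaining locations.

The *standard setting* is $(b,\theta)=(n,1)$. For Theorem 2 under minimal dependency we use the *short setting* $(b,\theta)=(s,1-1/K)$. Lemma 9 specifies $T$.

### 5.2 The search

Let $N$ be the least power of two with $N\ge\max\{4n,1024\}$. A *word* is a string over $X\cup\{\bot\}$, where the blank $\bot$ means waiting. Deleting the blanks gives a route, to which $g(w)$ and $\operatorname{Ent}(w)$ refer. Write $w[j]$ for the prefix of length $\max\{j,0\}$, and put $\delta_i(w)=g(w[i])-g(w[i-1])$.

The *load* and the *account* of a word of length $t$ are
$$\lambda(w)=\sum_{i=1}^t\min\Big\{\frac1N,\frac{\delta_i(w)}{t-i+1}\Big\},\qquad A(w)=\sum_{j=1}^t\big\lfloor N^2\lambda(w[j])\big\rfloor .$$
The load will bound the expected damage from an exchange, and the account will certify entropy.

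A word is *ready* if $\lambda(w)<1/N$. Its *rounded length* is the sum of $\lceil n\,d(x,y)/B\rceil$ over the legs $(x,y)$ of its route. It is *admissible* if it has at most $b$ nonblank letters and rounded length at most $2n$.

Each stored word also carries an integer *score*. Its *signature* consists of its last nonblank letter (if any), its number of nonblank letters, its rounded length, whether it is ready, its account, and its score.

**Algorithm 2: SEARCH$(g,B,b)$**

Let $W_0$ contain only the empty word, with score zero. For $t=0,\dots,N-1$, let $\mathcal K_t=\{k\ge4:2^k<t\}$ be the set of *scales*, and do the following.

1. **Classify.** For $w\in W_t$ and $k\in\mathcal K_t$, the *$k$-group* of $w$ consists of the words $u\in W_t$ that have the signature of $w$ and satisfy $u[t-2^{k+1}]=w[t-2^{k+1}]$. Let $D_k(w)$ be the number of distinct prefixes $u[t-2^k]$ in this group. Call $w$ *sparse* if $\prod_{k\in\mathcal K_t}D_k(w)\le N^{72}$, and *crowded* otherwise.
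2. **Exchange.** Draw at most one scale, choosing $k\in\mathcal K_t$ with probability $2^{3-k}$. If none is drawn, let $\sigma_t$ be the identity. If $k$ is drawn:
   * Give each prefix $v$ of length $t-2^k$ an independent *priority* $Z_t(v)$. This is the number of heads before the first tail of a fair coin, capped at $100\log N$.
   * In each $k$-group, select a word $u$ maximizing $Z_t(u[t-2^k])$, breaking ties lexicographically.
   * Let $\sigma_t$ map the whole group to $u$, and add $2^kZ_t(u[t-2^k])$ to the score of $u$.
3. **Extend.** Let $W_{t+1}$ consist of $\sigma_t(w)\bot$ for every $w\in W_t$, together with all admissible $\sigma_t(w)x$, $x\in X$, for every sparse and ready $w\in W_t$. Extensions inherit the score of $\sigma_t(w)$.

Return the route of a word in $W_N$ maximizing
$$\operatorname{val}(w)=\max\{g(w),A(w)/N^2\}.$$
Repeated visits can be deleted from this route without changing its entropy or increasing its length.

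## 6 Analysis

Theorems 1–3 concern self-certifying instances of Problem 1. In each, EAC computes a feasible policy $\pi$ in polynomial time, and the expectation is over its coins. All proofs are in the supplementary material.

**Theorem 1.** *For every prior,*
$$\mathbb E\,C(\pi)=O(\log s\log Q+\log m)\,C(\pi^*).$$
*In particular, the ratio is $O(\log^2Q+\log m)$ under minimal dependency.*

**Theorem 2.** *Under MLRB,*
$$\mathbb E\,C(\pi)=O\big(\log s\,(\log Q+\log_KQ)\big)\,C(\pi^*).$$

**Theorem 3.** *Under MLB,*
$$\mathbb E\,C(\pi)=O(\log s\log Q+\log n+\log G)\,C(\pi^*).$$

The cost $C(\pi)$ can be evaluated exactly. The best of $j$ independent runs therefore meets twice the stated bound with probability at least $1-2^{-j}$.

The table compares the ratios, omitting constants. Here $P\ge m$ is the total weight of the prior written in integers.

| Condition | Stated in [14] | [14] or [15] combined with [2] | This paper |
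|---|---|---|---|
| None | – | $\log\min\{n,mQ\}\,(\log Q+\log m)$ | $\log s\log Q+\log m$ |
| MLRB | $\log^{2+\epsilon}n\log Q\log_KQ$ | $\log s\log Q\log_KQ$, or the first row | $\log s\,(\log Q+\log_KQ)$ |
| MLB | $\log^{2+\epsilon}n\log(PQ)\log G$ | the first row | $\log s\log Q+\log n+\log G$ |

The two bounds in the first row agree when $Q\ge m^{\Omega(1)}$. The gain appears when $\log Q=o(\log m)$, and it reaches a factor $\log\min\{n,m\}$ for constant $Q$.

For instances that are not self-certifying, Proposition 2 and Theorem 1 give $O(\log\min\{n,mQ\}\log(mQ))$. This improves the path bounds of [14] as read in Section 4, but it also follows from [2, 15].

On sets, the routing factor disappears. The $\log m$ case of the next theorem is due to [15].

**Theorem 4.** *Self-certifying ASO on sets has a deterministic polynomial-time approximation with ratio $O(\log Q+\log m)$. The ratio is $O(\log Q+\log_KQ)$ under MLRB and $O(\log Q+\log G)$ under MLB.*

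Finally, both exponents in $O(\log^2Q+\log m)$ are best possible.

**Theorem 5.** *Fix $0<\epsilon<1$ and assume that NP has no quasi-polynomial-time Las Vegas algorithms. On self-certifying instances with minimal dependency, no polynomial-time algorithm has ratio $O(\log^{2-\epsilon}Q)$ when $m=1$, or ratio $O(\log^{1-\epsilon}m)$ when $Q=1$.*

To exclude randomized approximation algorithms, the assumption is taken with bounded error.

## 7 Application: Search and Rescue

Consider a version of the search task of [14] in which a drone must reach $k$ victims. A scenario specifies their positions and the sensor reading at every location. Readings may be noisy and arbitrarily correlated, provided that the $m$ scenarios are listed. A visit reveals the victims at that location with certainty.

Let $f$ count the victims reached. It is monotone and submodular, is determined by the history, and has final value $Q=k$ in every scenario. Theorem 1 gives ratio $O(\log^2k+\log m)$ on every map. For $k\le2^{\sqrt{\log m}}$ this is $O(\log m)$. On maps with at least $m$ locations, the combination of [2] and [15] gives $O(\log^2m)$.

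## 8 Conclusion

For self-certifying ASO on paths, uncertainty adds $O(\log m)$ to the approximation ratio, with no routing factor attached. Under minimal dependency, this determines the exponents of both $\log Q$ and $\log m$. The result is theoretical: the running time is a polynomial of very high degree, which we have not tried to reduce. We leave open whether the search can be derandomized, and whether the factor $\log s$ on $\log_KQ$ is needed when $K$ is close to one.

# Supplementary Material

## A.1 Proofs for the classes of functions and the lower bounds

Group Steiner tree asks for a cheapest tree through $r$ that meets each of $k$ given vertex sets. We work in the shortest-path metric, with zero-length edges contracted and with distinct groups that exclude $r$. An optimal tree of cost $\mathrm{OPT}$ gives a route of length at most $2\,\mathrm{OPT}$ meeting all groups. Conversely, any such route gives a tree of no greater cost.

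*Proof of Proposition 1.* Create one scenario per group, and let $f(S,\phi)$ indicate whether $S$ meets that group. All scenarios give the same observation at every original location. To make the scenarios distinct, add a location that belongs to every group and reveals the scenario. Place it so far away that no approximately optimal policy visits it.

Every open history has probability one. Thus MLRB is vacuous and MLB holds with $G=1$. A feasible policy that avoids the remote location learns nothing, so it must meet every group. With item costs, the same construction gives hitting set, which is equivalent to set cover. ∎

*Proof of Proposition 2.* Define
$$\bar f(S,\phi)=\sum_{\phi'}\min\big\{Q,\ Q-f(X,\phi')+f(S,\phi')+Q\cdot\mathbf 1[\phi'|_S\ne\phi|_S]\big\}.$$
This function is integer-valued, monotone and submodular in $S$. It depends on $\phi$ only through $\phi|_S$, and $\bar f(X,\phi)=mQ$. It equals $mQ$ exactly when every scenario agreeing with $\phi$ on $S$ is covered. ∎

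*Proof of Theorem 5.* Halperin and Krauthgamer [12] prove that, under the stated assumption, group Steiner tree has no polynomial-time $\log^{2-\epsilon}k$-approximation for any fixed $\epsilon>0$. For the first claim, take one scenario and let $f$ count the groups met, so that $Q=k$.

For the second, let the scenarios be the indicator vectors of the groups, with a uniform prior. Let $f$ be one once a 1 has been observed, and zero before. This instance is self-certifying and has minimal dependency.

The all-zero branch of an $\alpha$-approximate policy is a route on which the average distance to the first visit of a group is at most $2\alpha\,\mathrm{OPT}$. Its shortest prefix meeting half the groups has length at most $4\alpha\,\mathrm{OPT}$. Repeating on the remaining groups gives an $O(\alpha\log k)$-approximation for group Steiner tree. This excludes $\alpha=O(\log^{1-\epsilon}m)$. ∎

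## A.2 Entropic orienteering

We first prove three facts about all stored words. We then follow $\tau^*$ through the search.

**Lemma 1.** *Every word of length at most $N$ has $\operatorname{val}(w)\le\operatorname{Ent}(w)$.*

*Proof.* Since $h(\delta)\ge\delta$ on $[0,1]$, we have $g(w)\le\operatorname{Ent}(w)$. A position with gain $\delta>0$ contributes to $\sum_j\lambda(w[j])$ at most
$$\sum_{a=1}^N\min\Big\{\frac1N,\frac\delta a\Big\}\le\int_0^N\min\Big\{\frac1N,\frac\delta a\Big\}\,da=\delta+\delta\ln\frac1\delta=h(\delta).$$
Hence $A(w)/N^2\le\operatorname{Ent}(w)$. ∎

**Lemma 2.** *On every run, $|W_t|\le N^{100}$ for all $t\le N$.*

*Proof.* Accounts are at most $nN^2$, by Lemma 1 and $h\le1$. Priorities are at most $100\log N\le N$, so scores are at most $N^3$. The number of signatures is therefore at most
$$2(n+1)^2(2n+1)(nN^2+1)(N^3+1)\le N^{10}.$$

Fix a signature occurring in $W_t$ and consider only the words with that signature. Start at the empty prefix and go through $\mathcal K_t$ in decreasing order. At scale $k$, move to a uniformly random prefix of length $t-2^k$ that extends the current one and belongs to one of these words. The largest scale has $t-2^{k+1}\le0$, so this process ends at $w[t-16]$ with probability $1/\prod_kD_k(w)$.

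The sparse words of this signature thus have at most $N^{72}$ distinct prefixes $w[t-16]$. This is also true when $\mathcal K_t$ is empty. Each prefix has at most $(n+1)^{16}\le N^{16}$ completions. So $W_t$ has at most $N^{10+72+16}=N^{98}$ sparse words, and $|W_{t+1}|\le|W_t|+nN^{98}$. The claim follows from $n\le N/4$. ∎

SEARCH therefore runs in polynomial time. All stored words are admissible, so its output has at most $b$ locations and length at most $2B$.

Let $k_t$ be the scale drawn at step $t$. Conditions and sums involving $k_t$ refer only to steps at which a scale is drawn. For every $a>0$,
$$\Pr[2^{k_t}\ge a]\le\sum_{k:\,2^k\ge a}2^{3-k}\le 16/a.\tag{2}$$

**Lemma 3.** *The expected maximum score in $W_N$ is at most $264\,N\log N$.*

*Proof.* For the analysis, draw independent priorities $Z_t(v)$ for all steps $t$ and all words $v$, stored or not. For a word $u$ of length $j\ge1$, define
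$$Y_j(u)=\sum_{t\ge j:\ t-2^{k_t}<j}Z_t(u[t-2^{k_t}]).$$
If $w\in W_N$, then each proper prefix $w[t]$ lies in $W_t$ and survived the exchange at step $t$. The interval $(t-2^{k_t},t]$ contains $2^{k_t}$ positive integers. Hence
$$\operatorname{score}(w)=\sum_t2^{k_t}Z_t(w[t-2^{k_t}])=\sum_{j=1}^NY_j(w[j])\le\sum_{j=1}^N\max_{u\in W_j}Y_j(u).$$

Fix $j$ and condition on the steps before $j$. This fixes $W_j$ and leaves the later scales and priorities independent. A priority satisfies
$$\mathbb E\,2^{Z/2}\le\sum_{i\ge0}2^{-i-1}2^{i/2}<2.$$
By (2) with $a=t-j+1$, each $u\in W_j$ has
$$\mathbb E\,2^{Y_j(u)/2}\le\prod_{a=1}^N(1+16/a)\le(eN)^{16}\le N^{32}.$$
Jensen's inequality and Lemma 2 now give
$$\mathbb E\max_{u\in W_j}Y_j(u)\le2\log(N^{100}N^{32})=264\log N.$$
Sum over $j$. ∎

Define the *trace* $w^0,\dots,w^N$ of $\tau^*$ as follows. The word $w^0$ is empty. If $w^t$ is sparse and ready and $\tau^*$ is not yet exhausted, let $w^{t+1}=\sigma_t(w^t)x$, where $x$ is the next location of $\tau^*$. Otherwise let $w^{t+1}=\sigma_t(w^t)\bot$.

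Exchanges take place within a signature. So $w^t$ has the same last location, number of locations and rounded length as the part of $\tau^*$ used so far. The rounded length of $\tau^*$ is at most $n+b\le2n$. By induction, $w^t$ is admissible and lies in $W_t$. Exchanges also preserve the account, which gives
$$A(w^N)=\sum_{t=1}^N\lfloor N^2\lambda(w^t)\rfloor.\tag{3}$$
This identity holds even though the words $w^t$ need not be prefixes of $w^N$.

**Lemma 4.** *The expected number of steps $t<N$ at which $w^t$ is crowded is at most $N/2$.*

*Proof.* The maximum of $D\le N^{100}$ independent priorities has expectation at least
$$\sum_{j=1}^{\lfloor\log D\rfloor}\big(1-e^{-D2^{-j}}\big)\ge\lfloor\log D\rfloor-\sum_{i\ge0}e^{-2^i}\ge\log D-2.$$

Condition on the steps before $t$. All words in a group have equal scores before the exchange. So if scale $k$ is drawn, the score of the trace increases by $2^k$ times the maximum of $D_k(w^t)$ fresh priorities. If $w^t$ is crowded, the expected increase is at least
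$$\sum_{k\in\mathcal K_t}2^{3-k}\,2^k\,(\log D_k(w^t)-2)\ge8(72-2)\log N=560\log N,$$
using $|\mathcal K_t|\le\log N$. The score of the trace never decreases. By Lemma 3, the expected number of crowded steps is at most $264N/560<N/2$. ∎

Let $S(w)$ be the set of locations in $w$. Let $L_t$ be the set of locations in the part of $\tau^*$ not used before step $t$. Put
$$F_t=g(S(w^t)\cup L_t).$$

**Lemma 5.** *Conditioned on the steps before $t$, we have $\mathbb E[F_t-F_{t+1}]\le32\,\lambda(w^t)$.*

*Proof.* Write $w=w^t$. The extension at most moves a location from $L_t$ into the word, so $F_{t+1}=g(S(\sigma_t(w))\cup L_t)$. There is no loss if no scale is drawn or if $w$ is entirely blank.

Otherwise let $j$ be the last nonblank position of $w$, let $x$ be its letter, and put $c=\max\{0,t-2^{k_t+1}\}$. The word $\sigma_t(w)$ has prefix $w[c]$. It also contains $x$, because it shares the signature of $w$. If $c\ge j$, there is again no loss. If $c<j$, monotonicity and submodularity give
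$$\begin{aligned}F_t-F_{t+1}&\le g\big(S(w[j-1])\cup\{x\}\cup L_t\big)-g\big(S(w[c])\cup\{x\}\cup L_t\big)\\&\le g(w[j-1])-g(w[c])=\sum_{c<i<j}\delta_i(w).\end{aligned}$$
The event $c<i$ means $2^{k_t+1}\ge t-i+1$. By (2), the expected loss is at most
$$32\sum_{i<j}\frac{\delta_i(w)}{t-i+1}.$$

Locations are appended only to ready words, since readiness is part of the signature. Thus $w[j-1]$ is ready, and each $i<j$ satisfies
$$\frac{\delta_i(w)}{t-i+1}\le\frac{\delta_i(w)}{j-i}<\frac1N.$$
The terms with $i<j$ therefore appear in $\lambda(w)$ without truncation, which proves the lemma. ∎

*Proof of Proposition 3.* Let $v=\mathbb E\operatorname{val}(w^N)$. By Lemma 1 and the choice of output, it suffices to show that $v\ge1/300$.

By (3), each step at which the trace is not ready adds at least $N$ to $A(w^N)$. The expected number of such steps is thus at most $Nv$. If $\tau^*$ is not exhausted at the end, then the trace was crowded or not ready in more than $N-n\ge3N/4$ steps. By Lemma 4 and Markov's inequality, this has probability at most $\frac23+\frac43v$.

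We have $F_N\le g(w^N)+g(L_N)$ and $g(L_N)\le g(\tau^*)\le1$, so
$$\mathbb EF_N\le v+\tfrac23g(\tau^*)+\tfrac43v.$$
Equation (3) also gives $\sum_{t<N}\lambda(w^t)\le A(w^N)/N^2+1/N$. Since $F_0=g(\tau^*)$, Lemma 5 yields
$$g(\tau^*)-\mathbb EF_N\le32v+32/N.$$
Adding the two inequalities and using $N\ge1024$,
$$\tfrac16\le\tfrac13g(\tau^*)\le35v+\tfrac1{32}.$$
Hence $v\ge13/3360>1/300$. ∎

## A.3 Adaptive stochastic optimization on paths

Consider a round with open history $\psi$ and budget $B$. The coins are independent of the scenario. So, given the past coins and observations, the scenario has distribution $q=p(\cdot\mid\psi)$.

Call $\phi\sim\psi$ *fast* if $C(\pi^*,\phi)\le B$. Call the round *good* if the fast scenarios have $q$-probability at least $1/2$. We show that a good round makes constant expected progress, and then bound the total progress available.

**Lemma 6.** *In a good round, in either setting, some route with at most $b$ locations and length at most $B$ has $g$-value at least $1/2$.*

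*Proof.* Simulate $\pi^*$ from its root, answering each visit with the most likely observation fixed for this round. Stop when $\pi^*$ stops, when its next move would take the length above $B$, or when no $\phi\sim\psi$ agrees with all the answers. Let $\rho$ be the resulting route.

Suppose that a fast scenario does not deviate on $\rho$. Then the simulation follows $\pi^*$ in that scenario and can only have ended because $\pi^*$ stopped. Hence $\rho$ covers that scenario. Every fast scenario therefore contributes its full weight to (1), and $g(\rho)\ge1/2$. This settles the standard setting.

Now take the short setting. If one location of $\rho$ has deviation probability at least $1/2$, that location alone is the required route. Otherwise let $\rho'$ be the shortest prefix of $\rho$ on which the probability of no deviation is at most $1/2$. If there is none, let $\rho'=\rho$. In both cases the probability of no deviation on $\rho'$ is positive.

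Let $\psi'$ extend $\psi$ by the most likely observations on $\rho'$, and choose $\phi^*\sim\psi'$. In the first case $p(\psi')\le p(\psi)/2$. In the second, some fast scenario does not deviate, so $\psi'$ is closed. By MLRB and minimal dependency, either $\psi'$ is closed or
$$f(V\cup\rho',\phi^*)-f(V,\phi^*)\ge\theta\,(Q-f(V,\phi^*)).$$

Keep only the locations of $\rho'$ at which $f(V\cup\cdot\,,\phi^*)$ strictly increases. They form a route $\rho''$ with at most $\min\{n,Q\}=b$ locations and length at most $B$. By submodularity it has the same gain as $\rho'$ for $\phi^*$.

A scenario $\phi\sim\psi$ that does not deviate on $\rho''$ agrees with $\phi^*$ on $V\cup\rho''$. By minimal dependency it has the same values there. By self-certification it is covered if $\phi^*$ is. Thus $\gamma_\phi(\rho'')=1$ for all such $\phi$, and $g(\rho'')=1$. ∎

Suppose that the round travels $\tau$ and, in scenario $\phi$, ends with history $\psi'$. Put $b'=\min\{b,m\}$. The *yield* of the round is the nonnegative quantity
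$$y=\ln(1200s)\,\gamma_\phi(\tau)+\mathbf 1[\phi\text{ deviates on }\tau]\cdot\min\Big\{3\ln\frac{p(\psi)}{p(\psi')},\ \ln(1200b')\Big\}.$$
Rounds that are not executed have yield zero. An observation other than the chosen most likely one has probability at most $1/2$. Therefore
$$\text{a deviation implies }p(\psi')\le p(\psi)/2.\tag{4}$$

**Lemma 7.** *Every route $\tau$ with at most $b$ locations satisfies $\operatorname{Ent}(\tau)\le\mathbb E_{\phi\sim q}\,y+1/600$. Consequently, a good round has expected yield at least $1/600$.*

*Proof.* Let $J(\phi)$ be the index of the first deviation on $\tau$, or $\infty$ if there is none. Put $\alpha_i=\Pr_q[J=i]$ and
$$\beta_i=\sum_{\phi:\,J(\phi)>i}q(\phi)\big(\gamma_\phi(\{x_1,\dots,x_i\})-\gamma_\phi(\{x_1,\dots,x_{i-1}\})\big).$$
By (1), the $i$th marginal of $g$ is $\alpha_i'+\beta_i$ for some $0\le\alpha_i'\le\alpha_i$. The function $h$ is increasing and subadditive on $[0,1]$, so
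$$\operatorname{Ent}(\tau)\le\sum_ih(\alpha_i)+\sum_ih(\beta_i).$$
Since $h$ is concave, its tangent at $1/u$ gives
$$h(\delta)\le\delta\ln u+1/u\qquad(u\ge1).\tag{5}$$

At most $s$ of the $\beta_i$ are nonzero. Indeed, there are at most $n$ indices, and each scenario gains value at no more than $Q$ of them. Under minimal dependency, take a scenario maximizing $J$. It gains value at every index with $\beta_i>0$, so there are at most $Q$ such indices. Applying (5) with $u=1200s$ to the nonzero terms gives
$$\sum_ih(\beta_i)\le\ln(1200s)\,\mathbb E_q\gamma_\phi(\tau)+1/1200.$$

At most $b'$ of the $\alpha_i$ are nonzero. Applying (5) with $u=1200b'$ gives
$$\sum_ih(\alpha_i)\le\sum_{i:\,\alpha_i>0}\alpha_i\min\{\ln(e/\alpha_i),\ln(1200b')\}+1/1200.$$
If $J(\phi)=i$, then all scenarios consistent with $\psi'$ have $J=i$. Together with (4), this shows that $p(\psi')/p(\psi)\le\min\{\alpha_i,1/2\}$. Hence
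$$\ln\frac e{\alpha_i}\le\Big(1+\frac1{\ln2}\Big)\ln\frac{p(\psi)}{p(\psi')}\le3\ln\frac{p(\psi)}{p(\psi')}.$$
This proves the first claim. The second follows from Lemma 6 and Proposition 3. ∎

**Lemma 8.** *Conditioned on any open state at the start of a phase, the expected total yield of that phase is at most*
$$U=\ln(1200s)\big(1+(1+1/\theta)\ln Q\big)+U'.$$
*Here one may take*

* *$U'=3\ln m$ for every prior;*
* *$U'=(1+\log_KQ)\ln(1200b')$ under MLRB;*
* *$U'=3\ln G+\ln(1200n)$ under MLB.*

*Proof.* Fix the scenario and the coins. At the start of a round put $u=f(X,\phi)-f(V,\phi)$ and $u'=Q-f(V,\phi)$, and let $\Delta$ be the gain in that round. If the round ends with an open history, then $u-\Delta\ge1$ and $u'-\Delta\ge1$ by self-certification. Also
$$\gamma_\phi(\tau)\le\frac\Delta u+\frac\Delta{\theta u'}\le\ln\frac u{u-\Delta}+\frac1\theta\ln\frac{u'}{u'-\Delta}.$$
These terms telescope. At most one round ends with a closed history, and it has $\gamma_\phi(\tau)\le1$. Thus
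$$\sum_{\text{rounds}}\gamma_\phi(\tau)\le1+(1+1/\theta)\ln Q.\tag{6}$$

It remains to bound the deviation terms.

*Any prior.* Let $\psi_0$ be the history at the start of the phase. The likelihood ratios telescope, so the deviation terms sum to at most $3\ln(p(\psi_0)/p(\phi))$. The conditional expectation of this is three times the Shannon entropy of $p(\cdot\mid\psi_0)$, and so at most $3\ln m$.

*MLRB.* The quantity $Q-\hat f(\psi)$ never increases, and it lies in $[1,Q]$ while the history is open. By (4), each round that has a deviation and ends open divides it by at least $K$. So at most $1+\log_KQ$ rounds have a deviation, and each contributes at most $\ln(1200b')$.

*MLB.* An open history has $p(\psi)\ge1/G$, by integrality. The rounds that end open therefore contribute at most $3\ln G$ in total. The remaining round contributes at most $\ln(1200n)$. ∎

**Lemma 9.** *If $T\ge2400\,U$, then $\mathbb E\,C(\pi)\le72\,T\,C(\pi^*)$.*

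*Proof.* Let $a_i$ be the probability, over the scenario and the coins, that the history is open at the start of phase $i$. Let $z_i=\Pr[C(\pi^*,\phi)>B_i]$.

Fix one of the $T$ rounds of a phase $i<I$. It is executed with probability at least $a_{i+1}$. Given that it is executed and is not good, the event $C(\pi^*,\phi)>B_i$ has probability more than $1/2$. The round is therefore executed and good with probability at least $a_{i+1}-2z_i$. Lemmas 7 and 8 give $T(a_{i+1}-2z_i)/600\le Ua_i$, and so
$$a_{i+1}\le a_i/4+2z_i.$$

Put $\Sigma=\sum_{i=0}^Ia_iB_i$. Multiplying the last inequality by $B_{i+1}=2B_i$ and summing,
$$\Sigma\le a_0B_0+\Sigma/2+4\sum_iB_iz_i.$$
If observing $r$ leaves the history open, then $\pi^*$ must travel at least $B_0$. Hence $a_0B_0\le C(\pi^*)$. The budgets smaller than $C(\pi^*,\phi)$ sum to at most $2C(\pi^*,\phi)$, so $\sum_iB_iz_i\le2C(\pi^*)$. It follows that $\Sigma\le18\,C(\pi^*)$.

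A round of phase $i$ costs at most $4B_i$, including the return to $r$. Phase $I$ costs at most $B_I$. Thus $\mathbb E\,C(\pi)\le4T\Sigma\le72\,T\,C(\pi^*)$. ∎

*Proof of Theorems 1–3.* Choose an integer $T=\Theta(U)$ with $T\ge2400U$ and apply Lemma 9. In the standard setting, the first and third choices of $U'$ give Theorems 1 and 3.

For Theorem 2, use the short setting under minimal dependency and the standard setting otherwise. In both cases $b'\le s$ and
$$1/\theta\le1+1/(K-1)\le1+1/\ln K.$$
The second choice of $U'$ gives
$$U\le2\ln(1200s)\,(1+\ln Q+\log_KQ).$$

If the value of $U$ for Theorem 2 or 3 exceeds the value for Theorem 1, use the parameters of Theorem 1 instead. Then $T$ is polynomial in the input length, as is $I$. At most $m$ histories occur at the start of any given round. The whole decision tree can therefore be built with at most $mTI$ independent calls to SEARCH. It is feasible because it stops only at a closed history or after visiting all of $X$. ∎

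## A.4 Adaptive stochastic optimization on sets

*Proof of Theorem 4.* Run EAC in the standard setting. Let $B_0$ be the least item cost, and let $B_I$ be the first budget that is at least the total cost. Replace SEARCH by Sviridenko's deterministic $(1-1/e)$-approximation for maximizing a monotone submodular function under a knapsack constraint [17].

The standard-setting argument of Lemma 6 holds with cost in place of length. A good round therefore selects a set $S$ of cost at most $B$ with $g(S)\ge1/4$. Redefine the yield as
$$y=\gamma_\phi(S)+\mathbf 1[\phi\text{ deviates in }S].$$
By (1), its expectation in a good round is at least $1/4$.

By (6), the first terms sum to at most $1+2\ln Q$. By (4) and the proof of Lemma 8, the conditional expected number of rounds with a deviation in a phase is at most $\log m$. It is at most $1+\log_KQ$ under MLRB and at most $1+\log G$ under MLB. Let $U$ be $1+2\ln Q$ plus the smallest applicable bound. The proof of Lemma 9 then gives ratio $O(U)$. ∎
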